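# AN EXACT CONVERGENCE CRITERION AND ERROR ESTIMATES FOR THE DUAL REGULARIZATION PATH OF ELASTO-PLASTIC CONTACT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-Yosida / Tichonov regularization introduced by Hintermüller and Rösel for one time step of elasto-plastic contact with hardening is studied for Tichonov terms of $H^1$-type in the domain. The regularization path is shown to converge for every load if and only if the yield bound $\beta$ satisfies an explicit capacity condition. For the original coupling of the parameters, this condition is strictly weaker than the density assumption used so far. It then holds for all $\beta$ in $BV$ or in $W^{s,m}$ with $sm\ge1$, whereas for $sm<1$ the path may converge to the solution of a different problem. An error estimate is proved as well. It yields an algebraic rate on Lipschitz domains without any assumption on the solution, provided that the data have some fractional smoothness, the clamped boundary is Ahlfors regular, and $\beta$ is bounded and piecewise in $W^{s,m}$ with $sm>1$. Other couplings of the parameters are also treated.

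*Mathematics Subject Classification.* 49J40, 49J45, 49M29, 74C05, 74M15.

*Key words and phrases.* Elasto-plastic contact, Moreau-Yosida/Tichonov regularization, Path-following, Capacity, Convergence rates.

## 1. INTRODUCTION

This paper is concerned with one time step of small-strain elasto-plasticity with von Mises hardening and frictionless contact; see [4, 12] for the plasticity model. Path-following Newton methods in function space were developed for elastic contact in [23] and for variational inequalities of the second kind in [8]. Hintermüller and Rösel [17] extended them to elasto-plastic contact. They penalize the constraints of the dual problem with a weight $\gamma$ and add a Tichonov term with weight $1/\gamma$. Their main result [17, Theorem 4.2] states that the resulting path converges as $\gamma\to\infty$, the multipliers converging weakly in the dual of the regularization space. It gives no rate. It assumes, along with an analogous property on the contact boundary, that

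$$\{q\in H_2:|q|\le\beta\}\ \text{ is dense in }\ \{q\in L^2(\Omega)^d:|q|\le\beta\}.\tag{1.1}$$

Here $H_2$ is the regularization space in the domain and $\beta$ is the current yield bound. For isotropic hardening, $\beta$ is produced by the preceding time step and is a priori only square integrable.

Sufficient conditions and counterexamples for properties such as (1.1) can be found in [14, 15, 16]. By [16], see also [20, section 4], density ensures convergence for every coupling of the two weights, and without density some coupling fails. This does not decide whether a given scheme converges for a given $\beta$. To our knowledge, no rate is available for the path of [17] either. Rates require regularity of the solution. In this respect we mention [3] for plasticity with hardening, [10, 13] for higher integrability under mixed boundary conditions, and [11] for fractional differentiability in linear systems.

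In the present paper we replace (1.1) by a condition on $\beta$ which is necessary and sufficient for convergence (Theorem 4.3). We take $H_2=H_0^1(\Omega)^d$ or $H^1(\Omega)^d$, which covers the regularizations proposed in [17], and allow any monotone coupling of the weights. We further bound the error of the primal variables, the dual variables and the multipliers. Under hypotheses on the data alone, the bound decays algebraically (Theorem 4.5). For couplings of power type, section 6 determines exactly which spaces $W^{s,m}$, $0<s\le1\le m<\infty$, guarantee convergence.

The link between convergence and recovery sequences goes back to Mosco [21], and capacities describe the convergence of obstacle problems in a fixed Sobolev norm [7]. Our condition is modeled on Molchanov's criterion in spectral theory, cf. [18]. The error analysis starts from an inequality of Falk's type [9]. We apply it with a comparison function built from the regularized solution itself, which avoids the usual loss of a square root.

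## 2. PROBLEM FORMULATION

We adopt the setting of [17]. The body occupies a bounded Lipschitz domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, and is clamped on a set $\Gamma_d\subset\partial\Omega$ of positive surface measure. The contact boundary $\Gamma_c\subset\partial\Omega$ is relatively open and may be empty. Its closure is a $C^{1,1}$-hypersurface with Lipschitz boundary which does not meet $\overline{\Gamma_d}$. Trace-free symmetric matrices are identified isometrically with $\mathbb R^d$, $d=N(N+1)/2-1$. We set

$$X:=\{u\in H^1(\Omega)^N:u=0\text{ on }\Gamma_d\},\qquad Y:=X\times L^2(\Omega)^d,\qquad Z:=H^{1/2}(\Gamma_c).$$

The normal trace $\tau_n:X\to Z$ is bounded and surjective. The elasticity tensor $\mathbb C$ and the hardening tensor $\tilde{\mathbb H}$ are measurable, bounded, symmetric and uniformly positive definite. Hence

$$\langle D[u,p],[u',p']\rangle:=\int_\Omega\mathbb C(\varepsilon(u)-p):(\varepsilon(u')-p')+\tilde{\mathbb H}p:p'\,dx$$

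defines a symmetric coercive operator $D\in\mathcal L(Y,Y^*)$. Let a load $l\in Y^*$, a gap $0\le\psi\in Z$ and a yield bound $\beta\in L^2(\Omega)$ with $\beta\ge\sigma_y>0$ be given. The problem reads

$$\min\ \tfrac12\langle Dy,y\rangle+l(y)+\int_\Omega\beta|p|\,dx\quad\text{over }y=[u,p]\in Y\text{ with }\tau_nu\le\psi.\tag{EPC}$$

Its unique solution is denoted by $\bar y=[\bar u,\bar p]$. For kinematic hardening one has $\beta\equiv\sigma_y$.

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $[\cdot]^+$ for the positive part. The open unit ball of $\mathbb R^N$ is $B$, and $P_\rho$ is the projection of $\mathbb R^d$ onto the closed ball of radius $\rho\ge0$ about the origin. Constants $c,C>0$ may depend on the data but not on $\gamma$. With $\Delta_h\varphi:=\varphi(\cdot+h)-\varphi$ and a standard mollifier $\phi_\delta\ge0$ supported in $\delta B$, one has

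$$\|\phi_\delta*\varphi-\varphi\|_{L^m}+\delta\|\nabla\phi_\delta*\varphi\|_{L^m}\le C\sup_{|h|\le\delta}\|\Delta_h\varphi\|_{L^m},\tag{2.1}$$

where the norms may be taken over any fixed measurable set.

**Scales of spaces.** Let $L$ be the self-adjoint operator on $L^2(\Gamma_c)$ associated with the scalar product of $H^1(\Gamma_c)$. For $0\le\alpha\le1$ we put $Z^\alpha:=\operatorname{dom}L^{\alpha/2}=H^\alpha(\Gamma_c)$ and $Z^{-\alpha}:=(Z^\alpha)^*$, normed by means of $L^{\pm\alpha/2}$. For $|s|<1/2$ let

$$V_s:=Z^{s-1/2}\times H^s(\Omega)^d,\qquad\widetilde V_s:=Z^{s+1/2}\times H^s(\Omega)^d.$$

We abbreviate $V:=V_0=Z^*\times L^2(\Omega)^d$, so that $V^*=\widetilde V_0$. Standard facts on these spaces can be found in [19].

## 3. THE FENCHEL DUAL PROBLEM

Define $\Lambda[u,p]:=[\tau_nu,p]$ and

$$A:=\Lambda D^{-1}\Lambda^*\in\mathcal L(V,V^*),\qquad\hat w:=\Lambda D^{-1}l+[\psi,0].$$

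The operator $A$ is symmetric, and it is coercive because $\Lambda:Y\to V^*$ is surjective. Let $Z_-^*$ be the cone of nonpositive functionals on $Z$. The dual problem is

$$\min\ \tfrac12\langle Av,v\rangle-\langle\hat w,v\rangle\quad\text{over }v\in K:=\{[z,q]\in V:z\in Z^*_-,\ |q|\le\beta\text{ a.e.}\}.\tag{D}$$

**Optimality conditions.** By [17, section 3], the unique solution $\bar v=[\bar z,\bar q]$ of (D) satisfies $\bar y=D^{-1}(\Lambda^*\bar v-l)$. It is characterized by the property that

$$\bar\lambda=[\bar\mu,\bar\nu]:=\hat w-A\bar v=[\psi-\tau_n\bar u,-\bar p]$$

lies in the normal cone to $K$ at $\bar v$. This means

$$\bar z\in Z_-^*,\qquad\bar\mu\ge0,\qquad\langle\bar z,\bar\mu\rangle=0,\qquad\bar q=P_\beta\bar\xi\quad\text{with }\bar\xi:=\bar q+\bar\nu.\tag{3.1}$$

**Test loads.** Fix a unit vector $e\in\mathbb R^d$. For measurable $\varphi$ with $|\varphi|\le\beta$, set $l_\varphi(u,p):=(\varphi e,p)$. By (3.1), this load has the solution

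$$\bar y=0,\qquad\bar v=[0,\varphi e],\qquad\bar\lambda=[\psi,0].\tag{3.2}$$

## 4. REGULARIZATION

Let $H:=H_1\times H_2$ with

$$H_1\in\{H^{1/2}(\Gamma_c),H^1(\Gamma_c),H^1_0(\Gamma_c)\},\qquad H_2\in\{H^1(\Omega)^d,H_0^1(\Omega)^d\},$$

and let $t\in\{1/2,1\}$ be the order of $H_1$. Let $b$ be a symmetric, continuous and coercive bilinear form on $H$. We call $b$ *standard* if

$$b([z,q],[z,q])=b_1(z,z)+\|\nabla q\|^2+c_0\|q\|^2,\qquad c_0\ge0.$$

The choices (R1) and (R2) of [17, section 7] are standard with $H_2=H_0^1(\Omega)^d$ and $c_0=0$. They use $H_1=H^{1/2}(\Gamma_c)$ and $H_1=H_0^1(\Gamma_c)$, respectively.

The Tichonov weight is written as $r^2$, where the *coupling* $r=r(\gamma)\in(0,1]$ is nonincreasing and tends to zero. The main example is $r^2=\gamma^{-\kappa}$, $\kappa>0$. The scheme of [17] has $\kappa=1$.

As in [17], we admit shifts $0\le\hat\mu\in Z$ and $0\le\hat\nu\in L^\infty(\Omega)$, and approximations $\beta_\gamma$ with $\sigma_y\le\beta_\gamma\le\beta$ and $\|\beta-\beta_\gamma\|\le1/\gamma$. We always take $\gamma\ge1+2\|\hat\nu\|_{L^\infty}/\sigma_y$. Then $\tilde\beta_\gamma:=\beta_\gamma-\hat\nu/\gamma$ satisfies

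$$\sigma_y/2\le\tilde\beta_\gamma\le\beta,\qquad\|\beta-\tilde\beta_\gamma\|\le C/\gamma.\tag{4.1}$$

**Regularized problem.** Let $v_\gamma=[z_\gamma,q_\gamma]$ be the unique solution of

$$\min\ \tfrac12\langle Av,v\rangle-\langle\hat w,v\rangle+M_\gamma^1(z)+M_\gamma^2(q)+\tfrac{r^2}2b(v,v)\quad\text{over }v=[z,q]\in H,\tag{D$_\gamma$}$$

where

$$M_\gamma^1(z):=\tfrac1{2\gamma}\|[\hat\mu+\gamma z]^+\|^2_{L^2(\Gamma_c)},\qquad M_\gamma^2(q):=\tfrac\gamma2\|[|q|-\tilde\beta_\gamma]^+\|^2.$$

With the multiplier $\lambda_\gamma:=\big[[\hat\mu+\gamma z_\gamma]^+,\ \gamma(q_\gamma-P_{\tilde\beta_\gamma}q_\gamma)\big]$, the optimality condition is

$$Av_\gamma-\hat w+\lambda_\gamma+r^2b(v_\gamma,\cdot)=0\quad\text{in }H^*.\tag{OC$_\gamma$}$$

We put $y_\gamma:=D^{-1}(\Lambda^*v_\gamma-l)$ and study the total error

$$E(\gamma):=\|v_\gamma-\bar v\|_V+\|y_\gamma-\bar y\|_Y+\|\lambda_\gamma-\bar\lambda\|_{H^*}.$$

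It also controls the $L^2$-error of the stress.

**Lemma 4.1** (Basic estimates). *One has*

$$\gamma\|[|q_\gamma|-\beta]^+\|^2+r^2\|v_\gamma\|_H^2\le C,\qquad E(\gamma)\le C(\|v_\gamma-\bar v\|_V+r).\tag{4.2}$$

*Let $R_\gamma(v):=M^2_\gamma(q)+\frac{r^2}2b(v,v)$. For all $v=[z,q]\in H$ with $z\le0$, and with $C$ independent of $v$,*

$$\langle A(v_\gamma-\bar v),v_\gamma-v\rangle\le-\langle z,\bar\mu\rangle+(\bar\nu,q_\gamma-q)+R_\gamma(v)-R_\gamma(v_\gamma)+C/\gamma.\tag{4.3}$$

*The left-hand side is at least $c\|v_\gamma-\bar v\|_V^2-C\|v-\bar v\|_V^2$. Moreover, (4.3) holds for any pair $[\bar v,\bar\lambda]\in V\times V^*$ with $A\bar v+\bar\lambda=\hat w$ and $\bar\mu\ge0$.*

*Proof.* Comparing $v_\gamma$ with $0$ in (D$_\gamma$) and using (4.1) gives the first bound in (4.2). The second follows from the first and from $\lambda_\gamma-\bar\lambda=A(\bar v-v_\gamma)-r^2b(v_\gamma,\cdot)$.

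Test (OC$_\gamma$) with $v_\gamma-v$. By convexity, the left-hand side of (4.3) is at most

$$\langle\bar\lambda,v_\gamma-v\rangle+M_\gamma^1(z)-M_\gamma^1(z_\gamma)+R_\gamma(v)-R_\gamma(v_\gamma).$$

Here $M_\gamma^1(z)\le C/\gamma$ because $z\le0$. Since $\bar\mu,\hat\mu\ge0$, Young's inequality gives $\langle z_\gamma,\bar\mu\rangle\le\langle[z_\gamma]^+,\bar\mu\rangle\le M^1_\gamma(z_\gamma)+C/\gamma$. This proves (4.3). The lower bound follows from the coercivity of $A$. □

**The convergence criterion.** For measurable $F,S\subset B$ let

$$\operatorname{cap}F:=\inf\{\|\zeta\|^2_{H^1(\mathbb R^N)}:\zeta\ge1\text{ a.e. on }F\},\qquad\operatorname{cap}_\gamma S:=\inf_{F\subset B}\big(\operatorname{cap}F+\gamma|S\setminus F|\big).$$

**Definition 4.2** (Capacity condition). For $x\in\Omega$ and $\eta>0$ set

$$S_{\gamma,\eta}(x):=\{h\in B:\ x+rh\in\Omega,\ \beta(x+rh)<\beta(x)-\eta\}.$$

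We say that $\beta$ satisfies condition (C) if, as $\gamma\to\infty$,

$$\operatorname{cap}_\gamma S_{\gamma,\eta}(\cdot)\to0\quad\text{in measure on }\Omega,\text{ for every }\eta>0.\tag{C}$$

Thus, around most points $x$, the material within distance $r$ which is noticeably softer than at $x$ must split into two parts. One has vanishing relative capacity, and the other has volume fraction $o(1/\gamma)$. The quantitative counterpart of (C) is

$$\omega_\beta(\gamma)^2:=\min_{w\in H^1(\Omega)}\ \|w-\beta\|^2+\gamma\|[w-\beta]^+\|^2+r^2\|\nabla w\|^2.\tag{4.4}$$

By truncation, the minimizer takes values between $0$ and $\operatorname{ess\,sup}\beta$. If $\beta\in H^1(\Omega)$, then $\omega_\beta\le r\|\nabla\beta\|$. In particular, $\omega_\beta=0$ for kinematic hardening.

**Theorem 4.3** (Exact convergence criterion). *Along any sequence $\gamma\to\infty$ the following assertions are equivalent:*

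- (i) *$\beta$ satisfies (C).*
- (ii) *$\omega_\beta(\gamma)\to0$.*
- (iii) *$E(\gamma)\to0$ for every load $l\in Y^*$.*
- (iv) *$v_\gamma\rightharpoonup\bar v$ in $V$ for the single load $l=l_\beta$.*

*Proof.* The proof is given in appendix B. □

**Rates of convergence.** Two further quantities measure how well the solution can be approximated from $H$:

$$\omega_\Omega(\gamma):=\min_{\xi\in H_2}\ \|\xi-\bar\xi\|+r\|\xi\|_{H^1},\qquad\omega_c(\gamma)^2:=\min_{z\in H_1,\,z\le0}\ \|z-\bar z\|_{Z^*}^2-\langle z,\bar\mu\rangle+r^2\|z\|_{H_1}^2.$$

We set $\omega:=\omega_\beta+\omega_\Omega+\omega_c+r+\gamma^{-1/2}$. The next assumption is used only where it is mentioned.

**Assumption 4.4** (Regular data). *The set $\Gamma_d$ is Ahlfors regular, i.e., the surface measure of $\Gamma_d\cap(x+\delta B)$ is comparable to $\delta^{N-1}$ for $x\in\Gamma_d$ and $\delta\le1$. For some $s_0\in(0,1/2)$, multiplication by the entries of $\mathbb C$ and $\tilde{\mathbb H}$ is bounded on $H^{s_0}(\Omega)$, the gap $\psi$ belongs to $Z^{1/2+s_0}$, and*

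$$l(u,p)=(f_1,\varepsilon(u))+(f_2,p)-(f,u)-(g,u)_{L^2(\partial\Omega)}$$

*with $f_1,f_2$ of class $H^{s_0}$ and square integrable $f,g$.*

The multiplier property holds for some $s_0$ if the coefficients are piecewise Hölder continuous on a finite partition into Lipschitz domains. Composite materials are therefore admitted.

**Theorem 4.5** (Error estimates).

- (i) *One always has $E\le C\omega^{1/2}$. If $b$ is standard, then $E\le C\omega$. Conversely, $\omega_\beta^2\le C(E+\gamma^{-1})$ for the load $l_\beta$.*
- (ii) *Let $b$ be standard, $0<s<1/2$, $\bar v\in V_s$ and $\bar\lambda\in\widetilde V_s$. Then*
$$E(\gamma)\le C\big(\omega_\beta(\gamma)+r^{2s/(2t+1)}+\gamma^{-1/2}\big).$$
*For $r^2=1/\gamma$ and $\beta\in H^1(\Omega)$, this is $O(\gamma^{-s/2})$ for (R1) and $O(\gamma^{-s/3})$ for (R2). For (R1), the exponent $s/2$ cannot be increased under these hypotheses.*
- (iii) *Let $r^2=\gamma^{-\kappa}$, let Assumption 4.4 hold, and let $\omega_\beta(\gamma)=O(\gamma^{-\theta_0})$ for some $\theta_0>0$. Then $E(\gamma)=O(\gamma^{-\theta})$ for some $\theta>0$.*

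*Proof.* The proof is given in appendix B. □

For regular $\beta$ the multipliers converge in a much stronger topology than that of $H^*$.

**Corollary 4.6** (Convergence of the multipliers in $L^2$). *Let $r^2=1/\gamma$, $\hat\mu=0$, $\hat\nu=0$ and $\beta_\gamma=\beta\in H^1(\Omega)$. Let $b$ be standard with $b_1(z,[z]^+)\ge0$ for all $z\in H_1$, as is the case for the Slobodeckij and Dirichlet products. Then $\lambda_\gamma\to\bar\lambda$ in $W:=L^2(\Gamma_c)\times L^2(\Omega)^d$.*

*Proof.* By Lemma 5.1 below, $\lambda_\gamma\in H$. Put $\varphi_\gamma:=[|q_\gamma|-\beta]^+$. Where $\varphi_\gamma>0$ we have $q_\gamma-P_\beta q_\gamma=\varphi_\gamma q_\gamma/|q_\gamma|$, and therefore

$$\nabla q_\gamma:\nabla(q_\gamma-P_\beta q_\gamma)\ge\nabla|q_\gamma|\cdot\nabla\varphi_\gamma=|\nabla\varphi_\gamma|^2+\nabla\beta\cdot\nabla\varphi_\gamma\quad\text{a.e. in }\Omega.$$

Testing (OC$_\gamma$) with $\lambda_\gamma$ yields

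$$\|\lambda_\gamma\|_W^2+\|\nabla\varphi_\gamma\|^2+(\nabla\beta,\nabla\varphi_\gamma)\le(\hat w-Av_\gamma,\lambda_\gamma)_W.$$

By Theorem 4.3, $\hat w-Av_\gamma\to\bar\lambda$ in $W$. Hence $\lambda_\gamma$ and $\nabla\varphi_\gamma$ are bounded in $L^2$. As $\lambda_\gamma\to\bar\lambda$ in $H^*$ and $\|\varphi_\gamma\|\to0$, they converge weakly to $\bar\lambda$ and $0$. The inequality then gives $\limsup\|\lambda_\gamma\|_W\le\|\bar\lambda\|_W$. □

## 5. AUXILIARY RESULTS ON APPROXIMATION UNDER POINTWISE BOUNDS

The three lemmas of this section take the place of the density assumption.

**Lemma 5.1** (Projection with variable radius). *One has $|P_\rho\xi-P_{\rho'}\xi'|\le|\xi-\xi'|+|\rho-\rho'|$. If $0\le\rho\in H^1(\Omega)$ and $\xi\in H_2$, then $P_\rho\xi\in H_2$ and*

$$|P_\rho\xi|\le|\xi|,\qquad|\nabla P_\rho\xi|^2\le|\nabla\rho|^2+|\nabla\xi|^2\quad\text{a.e. in }\Omega.$$

*Proof.* The map $(\rho,\xi)\mapsto P_\rho\xi$ is 1-Lipschitz in each argument and vanishes for $\xi=0$. Hence $P_\rho\xi\in H_2$. On $\{|\xi|\le\rho\}$ its gradient equals $\nabla\xi$ a.e. On the complement, $P_\rho\xi=\rho\,\xi/|\xi|$. There the derivatives of $\xi/|\xi|$ are orthogonal to $\xi$, and $|\nabla(\xi/|\xi|)|\le|\nabla\xi|/|\xi|$. □

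**Lemma 5.2** (Capacity and recovery sequences). *On any bounded Lipschitz domain and along any sequence $\gamma\to\infty$, condition (C) holds if and only if $\omega_\beta(\gamma)\to0$.*

*Proof.* Write $S(x):=S_{\gamma,\eta}(x)$ and $\Omega_\delta:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\}$. The map $x\mapsto\chi_{S(x)}\in L^1(B)$ is measurable, and $\operatorname{cap}_\gamma$ is Lipschitz continuous for the $L^1$-distance. So $\operatorname{cap}_\gamma S(\cdot)$ is measurable. Since it is bounded by $\operatorname{cap}B$, condition (C) means that its integral over $\Omega$ tends to zero.

*Part I.* Let $\omega_\beta\to0$ and let $w$ be the minimizer in (4.4). For $x\in\Omega_r$ put

$$\zeta_x(h):=\tfrac2\eta\big(\beta(x)-w(x+rh)\big),\qquad F:=\{h\in B:\zeta_x(h)\ge1\}.$$

Extending $\zeta_x$ from $B$ to $\mathbb R^N$ shows that $\operatorname{cap}F\le C\|\zeta_x\|_{H^1(B)}^2$. For $h\in S(x)\setminus F$ we have $(w-\beta)(x+rh)>\eta/2$. Consequently,

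$$\operatorname{cap}_\gamma S(x)\le C\|\zeta_x\|^2_{H^1(B)}+\frac{4\gamma}{\eta^2}\int_B\big([w-\beta]^+(x+rh)\big)^2dh.$$

Extend $\beta$ by zero and integrate in $x$. This gives

$$\int_\Omega\operatorname{cap}_\gamma S(x)\,dx\le\frac C{\eta^2}\Big(\omega_\beta^2+\sup_{|h|\le r}\|\Delta_h\beta\|^2\Big)+C|\Omega\setminus\Omega_r|\to0.$$

*Part II.* Assume (C) and fix $0<\eta<\sigma_y$. Let $G:=\{x\in\Omega_\eta:\beta(x)\le1/\eta\}$ and $\varphi:=(\beta-\eta)\chi_G$, so that $0\le\varphi\le1/\eta$. For $x\in G$ there is $\zeta_x\in H^1(\mathbb R^N)$ with $0\le\zeta_x\le1$ and

$$I(x):=\|\zeta_x\|_{H^1(\mathbb R^N)}^2+\gamma\int_{S(x)}(1-\zeta_x)^2dh<\operatorname{cap}_\gamma S(x)+r.$$

Indeed, one truncates an almost optimal function for an almost optimal set $F$. We make $x\mapsto\zeta_x$ measurable by taking the first admissible member of a fixed dense sequence in $\{\zeta\in H^1(\mathbb R^N):0\le\zeta\le1\}$. Put $\zeta_x:=0$ for $x\notin G$. By (C), $\int_GI\,dx\to0$. Define

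$$w(x'):=\int_{\mathbb R^N}\phi_r(x'-x)\,\varphi(x)\Big(1-\zeta_x\Big(\frac{x'-x}r\Big)\Big)dx.$$

The Cauchy-Schwarz inequality and Fubini's theorem give

$$\|w-\phi_r*\varphi\|^2+r^2\|\nabla(w-\phi_r*\varphi)\|^2\le C\eta^{-2}\int_GI\,dx.$$

Let $x'\in\Omega$ and $h=(x'-x)/r\in B$. The number $\varphi(x)(1-\zeta_x(h))-\beta(x')$ can be positive only if $x\in G$ and $h\in S(x)$, and it is then at most $(1-\zeta_x(h))/\eta$. Hence Jensen's inequality yields

$$\gamma\|[w-\beta]^+\|^2\le C\eta^{-2}\int_GI\,dx.$$

By (2.1), $\|\phi_r*\varphi-\varphi\|+r\|\nabla\phi_r*\varphi\|\to0$. We conclude that $\limsup\omega_\beta\le\|\varphi-\beta\|$, and the right-hand side vanishes as $\eta\to0$. □

On the contact boundary we use the adjoint of a positivity preserving quasi-interpolation operator, similar to the one in [5].

**Lemma 5.3** (Approximation on the contact boundary). *The nonpositive elements of $H_0^1(\Gamma_c)$ are dense in $Z_-^*$, and $\omega_c\to0$. If $\bar z\in Z^{s-1/2}$ and $\bar\mu\in Z^{s+1/2}$ with $0<s<1/2$, then $\omega_c\le Cr^{2s/(2t+1)}$.*

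*Proof.* For small $\delta$, cover $\overline{\Gamma_c}$ by patches of diameter comparable to $\delta$ with bounded overlap. Take a subordinate Lipschitz partition of unity $\varphi_j\ge0$ with $|\nabla\varphi_j|\le C/\delta$. Choose Lipschitz functions $\zeta_j\ge0$, supported in the $j$-th patch and away from $\partial\Gamma_c$, with $\int\zeta_j=1$ and $\zeta_j+\delta|\nabla\zeta_j|\le C\delta^{1-N}$. Set

$$I_\delta\mu:=\sum_j\langle\zeta_j,\mu\rangle\varphi_j,\qquad I_\delta^*z=\sum_j\langle z,\varphi_j\rangle\zeta_j.$$

Then $I_\delta^*$ maps $Z^*_-$ to nonpositive functions in $H_0^1(\Gamma_c)$.

The operator $I_\delta$ is uniformly bounded on $Z^0$ and reproduces constants locally. Poincaré's inequality therefore gives $\|\mu-I_\delta\mu\|_{Z^0}+\delta\|I_\delta\mu\|_{Z^1}\le C\delta\|\mu\|_{Z^1}$. By interpolation,

$$\|\mu-I_\delta\mu\|_{Z^\alpha}\le C\delta^{\alpha'-\alpha}\|\mu\|_{Z^{\alpha'}},\qquad0\le\alpha\le\alpha'\le1.\tag{5.1}$$

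By duality, $\|z-I_\delta^*z\|_{Z^*}\le C\delta^s\|z\|_{Z^{s-1/2}}$ for $0\le s\le1/2$. The cases $s=0$ and $s=1/2$ show that $I_\delta^*z\to z$ for every $z\in Z^*$. This proves the density, and $\omega_c\to0$ follows since $\langle\bar z,\bar\mu\rangle=0$.

For a coefficient vector $\mathbf c=(c_j)$ and $0\le\alpha\le1$, bounded overlap and interpolation give

$$\Big\|\sum c_j\varphi_j\Big\|_{Z^\alpha}\le C\delta^{\frac{N-1}2-\alpha}|\mathbf c|,\qquad\Big\|\sum c_j\zeta_j\Big\|_{Z^\alpha}\le C\delta^{-\frac{N-1}2-\alpha}|\mathbf c|.$$

Take $c_j=\langle\bar z,\varphi_j\rangle$. Then $|\mathbf c|^2=\langle\bar z,\sum c_j\varphi_j\rangle\le C\delta^{\frac{N-1}2+s-\frac12}|\mathbf c|$, and thus $\|I_\delta^*\bar z\|_{H_1}\le C\delta^{s-1/2-t}$. Moreover, by (5.1),

$$-\langle I_\delta^*\bar z,\bar\mu\rangle=\langle\bar z,\bar\mu-I_\delta\bar\mu\rangle\le C\delta^{2s}.$$

Altogether $\omega_c^2\le C(\delta^{2s}+r^2\delta^{2s-1-2t})$. Choose $\delta=r^{2/(2t+1)}$. □

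## 6. YIELD BOUNDS IN SOBOLEV SPACES

We now determine how much smoothness of $\beta$ is needed for (C). Throughout this section $0<s\le1$, $1\le m<\infty$ and $a:=r/\sqrt\gamma$. For the coupling $r^2=\gamma^{-\kappa}$ we put

$$\vartheta:=\frac2{1+\kappa}\in(0,2),\qquad\text{so that}\quad\gamma=a^{-\vartheta},\quad r^2=a^{2-\vartheta}.$$

The scheme of [17] has $\vartheta=1$.

**Theorem 6.1** (Sufficient smoothness). *Let $r^2=\gamma^{-\kappa}$.*

- (i) *Let $U\subset\Omega$ be open with $|\Omega\setminus U|=0$. Condition (C) holds if $\beta\in W^{s,m}_{\rm loc}(U)$ with $sm\ge\vartheta$. It also holds if $\beta\in BV_{\rm loc}(U)$ and $\kappa\ge1$.*
- (ii) *Let $\beta$ be bounded and of class $W^{s,m}$, $sm>\vartheta$, on each member of a finite partition of $\Omega$ into Lipschitz domains. Then $\omega_\beta(\gamma)=O(\gamma^{-\theta_0})$ for some $\theta_0>0$.*

*Proof.* **Step 1: Bounded $\beta\in W^{s,m}(\Omega)$ with $sm\ge\vartheta$.** Extend $\beta$ to a bounded, compactly supported element of $W^{s,m}(\mathbb R^N)$. Put $\bar m:=\max(m,2)$ and

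$$\Theta(\delta):=\sup_{0<|h|\le\delta}|h|^{-\vartheta}\|\Delta_h\beta\|_{L^{\bar m}(\mathbb R^N)}^{\bar m}.$$

For bounded $\varphi\in W^{s,m}(\mathbb R^N)$ one has $\|\Delta_h\varphi\|_{L^{\bar m}}^{\bar m}\le C\|\varphi\|_{L^\infty}^{\bar m-m}\|\varphi\|^m_{W^{s,m}}|h|^{sm}$. Hence $\Theta(\delta)\le C\min(1,\delta^{sm-\vartheta})$. Furthermore, $\Theta(\delta)\to0$ as $\delta\to0$ even if $sm=\vartheta$. To see this, split $\beta$ into a mollification, which contributes $O(\delta^{\bar m-\vartheta})$, and a uniformly bounded remainder of arbitrarily small $W^{s,m}$-norm.

Let $d_k:=(\phi_{2^ka}-\phi_{2^{k+1}a})*\beta$ for $k\ge0$. Then $\sum_kd_k=\phi_a*\beta$ uniformly, and by (2.1)

$$\|d_k\|_{L^{\bar m}}^{\bar m}+(2^ka)^{\bar m}\|\nabla d_k\|_{L^{\bar m}}^{\bar m}\le C(2^ka)^\vartheta\,\Theta(2^{k+1}a).$$

Given $\eta>0$, set $\epsilon:=(2-\vartheta)/\bar m$ and $\eta_k:=(1-2^{-\epsilon})2^{-k\epsilon}\eta$, so that $\sum_k\eta_k=\eta$. Define

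$$\tilde d_k:=\operatorname{sign}(d_k)\,[|d_k|-\eta_k]^+,\qquad w:=\sum_{k\ge0}\tilde d_k-2\eta.$$

Then $\phi_a*\beta-3\eta\le w\le\phi_a*\beta-\eta$. It follows that $\|w-\beta\|\le C(\eta+a^{\vartheta/\bar m})$ and

$$\gamma\|[w-\beta]^+\|^2\le\gamma\eta^{2-\bar m}\|\phi_a*\beta-\beta\|_{L^{\bar m}}^{\bar m}\le C\eta^{2-\bar m}\Theta(a).$$

By Hölder's inequality,

$$r^2\|\nabla\tilde d_k\|^2\le r^2\eta_k^{2-\bar m}\int|d_k|^{\bar m-2}|\nabla d_k|^2dx\le C\eta^{2-\bar m}4^{-k\epsilon}\Theta(2^{k+1}a).$$

Put $\Sigma(a):=\sum_k2^{-k\epsilon}\Theta(2^{k+1}a)^{1/2}$ and choose $\eta=\Sigma(a)^{2/\bar m}$. We obtain

$$\omega_\beta\le C\big(\Sigma(a)^{2/\bar m}+a^{\vartheta/\bar m}\big).$$

By dominated convergence, $\Sigma(a)\to0$. If $sm>\vartheta$, then $\Sigma(a)^2\le Ca^{\min(sm-\vartheta,\epsilon)}$, so that $\omega_\beta$ decays algebraically.

**Step 2: Bounded $\beta\in BV(\Omega)$ and $\kappa\ge1$.** Let $\epsilon>0$. Choose a compact null set $F\subset\Omega$ outside of which the singular part of the measure $\nabla\beta$ has total variation less than $\epsilon$. Take $\zeta\in C_0^\infty(\Omega\setminus F)$ with $0\le\zeta\le1$ and $\|(1-\zeta)\beta\|^2<\epsilon$. On a neighborhood of $\operatorname{supp}\zeta$, the difference between $\beta$ and a sufficiently fine mollification has total variation less than $3\epsilon$. For small $|h|$ this implies

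$$\|\Delta_h\beta\|^2_{L^2(\operatorname{supp}\zeta)}\le C_\epsilon|h|^2+C\epsilon|h|,$$

with $C$ independent of $\epsilon$. Insert $w=\zeta\,(\phi_a*\beta)$ in (4.4) and note that $[w-\beta]^+\le\zeta|\phi_a*\beta-\beta|$. Since $\gamma a\le1$ and $\gamma a^2=r^2\to0$, (2.1) gives $\limsup\omega_\beta^2\le C\epsilon$.

**Step 3: Proof of (i).** For $k\ge\sigma_y$ one has $\omega_\beta\le\omega_{\min(\beta,k)}+\|[\beta-k]^+\|$. Thus steps 1 and 2 yield $\omega_\beta\to0$ without boundedness. Apply this and Lemma 5.2 on each ball compactly contained in $U$. Condition (C) is local, and countably many such balls cover $U$.

**Step 4: Proof of (ii).** Let $w_i$ be the minimizer of (4.4) on the member $\Omega_i$ of the partition, with minimal value $\omega_i^2$. Set $w:=w_i\min(1,\operatorname{dist}(\cdot,\partial\Omega_i)/r)$ on $\Omega_i$. Then $w\in H^1(\Omega)$. As $0\le w_i\le\|\beta\|_{L^\infty}$ and the cut-off acts on a set of measure $O(r)$, we get $\omega_\beta^2\le C(\sum_i\omega_i^2+r)$. Now use step 1. □

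The threshold $sm\ge\vartheta$ cannot be lowered. To show this we superpose periodic arrays of small soft inclusions, in the manner of the perforated domains of Cioranescu and Murat [6].

**Theorem 6.2** (Convergence to a wrong limit). *Let a coupling $r$ and $0<\epsilon<|\Omega|$ be given. There is a yield bound with $\sigma_y\le\beta\le2\sigma_y$ and $|\{\beta<2\sigma_y\}|<\epsilon$ which has the following properties.*

- (i) *For every load, $v_\gamma$ and $y_\gamma$ converge strongly to the solutions of (D) and (EPC) with $\beta$ replaced by $\sigma_y$.*
- (ii) *Condition (C) fails along every sequence $\gamma\to\infty$.*
- (iii) *If $r^2=\gamma^{-\kappa}$, then $\beta\in W^{s,m}(\Omega)$ whenever $sm<\vartheta$.*

*Proof.* **Step 1: Construction.** Let

$$\gamma_k:=k2^{kN},\qquad a_k:=\frac{r(\gamma_{k+1})}{k\sqrt{\gamma_k}}.$$

Tile $\mathbb R^N$ by cubes $Q$ of side $2^ka_k$; this side length tends to zero. For $0\le j\le k$ let $Q_j$ be the concentric cube of side $2^ja_k$. Choose $\zeta_k:\mathbb R^N\to[0,1]$ with $|\nabla\zeta_k|\le C/a_k$ such that, in each tile, $\zeta_k=1$ on $Q_0$ and $\zeta_k=0$ outside $Q_1$. Set

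$$\beta:=\sigma_y\Big(2-\sup_{k\ge k_0}\zeta_k\Big).$$

Since $|\Omega\cap\{\zeta_k>0\}|\le C2^{-kN}$, the measure condition holds for large $k_0$. Interpolation gives $\|\zeta_k\|_{W^{s,m}(\Omega)}\le C2^{-kN/m}a_k^{-s}$. If $r^2=\gamma^{-\kappa}$, then $a_k^{-1}\le Ck^{1+1/\vartheta}2^{kN/\vartheta}$, so these norms are summable for $sm<\vartheta$. Differences and gradients of the supremum are dominated by the sums of those of the $\zeta_k$. This proves (iii).

**Step 2: The bound $\sigma_y$ is enforced everywhere.** Let $\varphi\in H^1(Q)$. By Poincaré's inequality, the means of $\varphi$ over $Q_j$ and $Q_{j+1}$ differ by at most

$$C(2^ja_k)^{1-N/2}\|\nabla\varphi\|_{L^2(Q)}\le Ca_k^{1-N/2}\|\nabla\varphi\|_{L^2(Q)}.$$

Sum over $j$ and use Poincaré's inequality on $Q$. For $\gamma_k\le\gamma\le\gamma_{k+1}$ we find

$$\int_Q\varphi^2\le C2^{kN}\Big(\int_{Q_0}\varphi^2+k^2a_k^2\int_Q|\nabla\varphi|^2\Big)\le\frac Ck\Big(\gamma\int_{Q_0}\varphi^2+r^2\int_Q|\nabla\varphi|^2\Big).$$

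Take $\varphi=\varphi_\gamma:=[|q_\gamma|-\sigma_y]^+$, which equals $[|q_\gamma|-\beta]^+$ on $Q_0$. By (4.2), the sum over all tiles $Q\subset\Omega$ is at most $C/k$. The rest of $\Omega$ has vanishing measure, and there $\varphi_\gamma\le\sigma_y+[|q_\gamma|-\beta]^+$. Hence $\|\varphi_\gamma\|\to0$.

**Step 3: Identification of the limit.** Let $v^\circ=[z^\circ,q^\circ]$ and $[\mu^\circ,\nu^\circ]$ be the solution and multiplier of (D) for the bound $\sigma_y$. Apply (4.3) to this pair and to a fixed $v=[z,q]\in H$ with $z\le0$ and $|q|\le\sigma_y$. Then $R_\gamma(v)\to0$. Since $(\nu^\circ,P_{\sigma_y}q_\gamma-q^\circ)\le0$, we have

$$(\nu^\circ,q_\gamma-q)\le\|\nu^\circ\|\big(\|\varphi_\gamma\|+\|q^\circ-q\|\big).$$

Together with $\langle z^\circ,\mu^\circ\rangle=0$ this gives

$$\limsup\|v_\gamma-v^\circ\|_V^2\le C\big(\|v-v^\circ\|_V^2+\|v-v^\circ\|_V\big).$$

By Lemmas 5.1 and 5.3, such $v$ come arbitrarily close to $v^\circ$. This proves (i). For $l=l_\beta$ we have $\bar q=\beta e\ne q^\circ$, so (ii) follows from Theorem 4.3. □

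The limit in (i) is wrong for every load which causes plastic flow on a non-null part of $\{\beta>\sigma_y\}$, because $|\bar q|=\beta$ wherever $\bar p\neq0$.

**Corollary 6.3** (Density is not necessary). *Let $r^2=1/\gamma$. There is a bounded $\beta$ for which (1.1) fails, although $E(\gamma)\to0$ for every load, with an algebraic rate under Assumption 4.4.*

*Proof.* Property (1.1) implies $\omega_\beta\to0$ for every coupling: insert $w=|q|$ in (4.4), where $q\in H_2$ is close to $\beta e$ and $|q|\le\beta$. Hence (1.1) fails for the bound which Theorem 6.2 provides for $\kappa=1/3$. This bound belongs to $H^s(\Omega)$ for all $s<3/4$. Now apply Theorems 6.1(ii), 4.3 and 4.5(iii) with $\kappa=1$. □

In particular, the density statement of [17, Lemma 5.4] needs more than measurability of $\beta$; compare the counterexamples in [16].

**Remark 6.4** (An explicit coupling for any yield bound). By Theorem 6.2, no coupling works for all bounded $\beta$. For a given $\beta\in L^2(\Omega)$, extended by zero, the choice $w=\phi_a*\beta$ and (2.1) show that

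$$\omega_\beta(\gamma)\le C\sqrt\gamma\sup_{|h|\le r/\sqrt\gamma}\|\Delta_h\beta\|.$$

Any coupling for which the right-hand side tends to zero thus yields a convergent path.

**Outlook.** The exponent in Theorem 4.5(iii) depends on the data and is not explicit. For particular geometries, sharper regularity results can be inserted in Theorem 4.5(ii). We have not addressed the accumulation of errors over several time steps, nor regularization spaces $H_2$ of order other than one.

## APPENDIX A. FRACTIONAL REGULARITY OF THE DUAL SOLUTION

**Theorem A.1.** *Let Assumption 4.4 hold and let $\beta\in H^{s_0}(\Omega)$. Then $\bar v\in V_s$ and $\bar\lambda\in\widetilde V_s$ for some $s\in(0,1/2)$.*

Step 1 of the proof follows the approach of [11], and step 2 uses the invariance argument of Brezis and Stampacchia [2]. The idea of passing from linear to nonlinear regularity through a contraction is taken from Gröger [10]. We rely on two published results.

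- (a) Let $H^\alpha_{\Gamma_d}(\Omega)$ consist of the functions in $H^\alpha(\Omega)$ with zero trace on the Ahlfors regular set $\Gamma_d$. For $\alpha_0,\alpha_1\in(1/2,3/2)$ and $0<\theta<1$, complex interpolation gives $[H^{\alpha_0}_{\Gamma_d},H^{\alpha_1}_{\Gamma_d}]_\theta=H_{\Gamma_d}^{(1-\theta)\alpha_0+\theta\alpha_1}$. For $1/2<\alpha\le1$, smooth functions vanishing near $\Gamma_d$ are dense in $H^\alpha_{\Gamma_d}$ [1, Theorem 1.2 and Lemma 3.3].
- (b) Given a bounded operator between two interpolation couples of Banach spaces, the set of $\theta\in(0,1)$ for which it is an isomorphism of the complex interpolation spaces is open [22].

*Proof.* **Step 1: $A\in\mathcal L(V_\alpha,\widetilde V_\alpha)$ and $\hat w\in\widetilde V_\alpha$ for some $\alpha\in(0,s_0)$.** For $|\alpha|\le s_0$ put $Y_\alpha:=H_{\Gamma_d}^{1+\alpha}(\Omega)^N\times H^\alpha(\Omega)^d$. After complexification, (a) and duality show that the spaces $Y_\alpha$ and the spaces $(Y_{-\alpha})^*$ form complex interpolation scales.

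We have $H^\alpha(\Omega)^*=H^{-\alpha}(\Omega)$. By interpolation and duality, the coefficients are multipliers on $H^\alpha(\Omega)$. Thus $D:Y_\alpha\to(Y_{-\alpha})^*$ is bounded. It is an isomorphism for $\alpha=0$, and by (b) also for some $\alpha\in(0,s_0)$, which we now fix.

The normal is Lipschitz on $\Gamma_c$, so the trace theorem shows that $\Lambda:Y_{\pm\alpha}\to\widetilde V_{\pm\alpha}$ is bounded. Since $(\widetilde V_{-\alpha})^*=V_\alpha$ and $l\in(Y_{-\alpha})^*$, the claim follows.

**Step 2: The projection $\Pi$ of $V$ onto $K$ satisfies $\|\Pi v\|_{V_\alpha}\le C(1+\|v\|_{V_\alpha})$.** The projection acts componentwise. For the second component, Lemma 5.1 and the Slobodeckij norm give $\|P_\beta q\|_{H^\alpha}\le C(\|q\|_{H^\alpha}+\|\beta\|_{H^\alpha})$.

Let $z'$ be the projection of $z\in Z^{\alpha-1/2}$ onto $Z_-^*$. The Neumann heat semigroup $e^{-\tau L}$ preserves positivity, so $e^{-\tau L}z'\in Z^*_-$. With $G_\tau:=\mathrm{id}-e^{-\tau L}$, the projection inequality gives $(z',G_\tau z')_{Z^*}\le(z,G_\tau z')_{Z^*}$. As $G_\tau$ is self-adjoint and nonnegative on $Z^*$, the Cauchy-Schwarz inequality yields

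$$(z',G_\tau z')_{Z^*}\le(z,G_\tau z)_{Z^*}.$$

Integrate against $\tau^{-1-\alpha}d\tau$ over $(0,\infty)$. By the spectral theorem, $\|z'\|_{Z^{\alpha-1/2}}\le\|z\|_{Z^{\alpha-1/2}}$.

**Step 3: Iteration.** The Riesz map $J=\operatorname{diag}(L^{1/2},\mathrm{id}):V^*\to V$ sends $\widetilde V_\alpha$ isometrically to $V_\alpha$. For small $\tau>0$,

$$Tv:=\Pi\big(v-\tau J(Av-\hat w)\big)$$

is a contraction on $V$ with some constant $\varrho<1$, and $\bar v$ is its fixed point. By steps 1 and 2, $\|Tv\|_{V_\alpha}\le M(1+\|v\|_{V_\alpha})$ for some $M\ge1$. The iterates $v^j:=T^j0$ therefore satisfy $\|v^{j+1}-v^j\|_V\le C\varrho^j$ and $\|v^j\|_{V_\alpha}\le(2M)^j$. Interpolation gives

$$\|v^{j+1}-v^j\|_{V_{\theta\alpha}}\le C\big(\varrho^{1-\theta}(2M)^\theta\big)^j,$$

which is summable for small $\theta>0$. Hence $\bar v\in V_s$ with $s=\theta\alpha$. By step 1 and interpolation, $\bar\lambda=\hat w-A\bar v\in\widetilde V_s$. □

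## APPENDIX B. PROOF OF THEOREMS 4.3 AND 4.5

*Proof.* Let $w\ge0$, $\xi$ and $z$ be minimizers in the definitions of $\omega_\beta$, $\omega_\Omega$ and $\omega_c$. Testing these definitions with zero shows that $\omega$ is bounded. By (4.1),

$$\gamma\|[w-\tilde\beta_\gamma]^+\|^2\le C\omega^2.\tag{B.1}$$

**Step 1: $E\le C\omega^{1/2}$.** Put $q:=P_w\xi$ and $v:=[z,q]$. Lemma 5.1, (3.1) and (B.1) give $v\in H$, $\|v-\bar v\|_V\le C\omega$ and $R_\gamma(v)\le C\omega^2$. Since $(\bar\nu,P_\beta q_\gamma-\bar q)\le0$, we infer from (4.2) that

$$(\bar\nu,q_\gamma-q)\le\|\bar\nu\|\big(\|[|q_\gamma|-\beta]^+\|+\|\bar q-q\|\big)\le C\omega.$$

Now (4.3) yields $\|v_\gamma-\bar v\|_V^2\le C\omega$, and (4.2) gives the claim.

**Step 2: $E\le C\omega$ for standard $b$.** This time we choose

$$\rho:=\max(|q_\gamma|,w),\qquad q:=P_\rho\xi,\qquad v:=[z,q]\in H.$$

Pointwise, $|\rho-\beta|\le|w-\beta|+[|q_\gamma|-\beta]^+$. Hence $\|v-\bar v\|_V\le C\omega$ by Lemma 5.1 and (4.2). From $|q|\le\rho$ and Lemma 5.1 we also get

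$$M_\gamma^2(q)\le M_\gamma^2(q_\gamma)+\tfrac\gamma2\|[w-\tilde\beta_\gamma]^+\|^2,\qquad|\nabla q|^2\le|\nabla q_\gamma|^2+|\nabla w|^2+|\nabla\xi|^2,\qquad|q|\le|\xi|.$$

As $b$ is standard, the terms containing $q_\gamma$ cancel against $R_\gamma(v_\gamma)$. With (B.1) this leaves

$$R_\gamma(v)-R_\gamma(v_\gamma)\le C\omega^2.$$

Since $|q_\gamma|\le\rho$, the projection inequality gives $(\xi-q,q_\gamma-q)\le0$. Using $\bar\nu=\bar\xi-\bar q$, we obtain

$$(\bar\nu,q_\gamma-q)\le(\bar\xi-\xi+q-\bar q,\ q_\gamma-q)\le C\omega\big(\|q_\gamma-\bar q\|+\omega\big).$$

Therefore (4.3) yields $\|v_\gamma-\bar v\|_V^2\le C\omega\|v_\gamma-\bar v\|_V+C\omega^2$. The claim follows with (4.2).

**Step 3: The converse estimate.** Let $l=l_\beta$. By (3.2), $\bar q=\beta e$ and $\bar\nu=0$. Take $v=0$ in (4.3). As $R_\gamma(0)=0$, this gives

$$c\|v_\gamma-\bar v\|_V^2+R_\gamma(v_\gamma)\le\langle A\bar v,\bar v-v_\gamma\rangle+C/\gamma.$$

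Insert $|q_\gamma|$ in (4.4). Using $\big||q_\gamma|-\beta\big|\le|q_\gamma-\bar q|$, (4.1) and the coercivity of $b$, we arrive at

$$\omega_\beta^2\le C\langle A\bar v,\bar v-v_\gamma\rangle+C/\gamma.\tag{B.2}$$

This completes the proof of Theorem 4.5(i).

**Step 4: Proof of Theorem 4.3.** Assertions (i) and (ii) are equivalent by Lemma 5.2. We have $\omega_\Omega\to0$ because $H_2$ is dense in $L^2(\Omega)^d$, and $\omega_c\to0$ by Lemma 5.3. Hence (ii) implies (iii) by step 1. Clearly (iii) implies (iv), and (iv) implies (ii) by (B.2).

**Step 5: The rates.** For $0<s<1/2$ one has $H^s(\Omega)=(L^2(\Omega),H_0^1(\Omega))_{s,2}$. If $\bar v\in V_s$ and $\bar\lambda\in\widetilde V_s$, it follows that $\omega_\Omega\le Cr^s$. With Lemma 5.3 we get

$$\omega\le C\big(\omega_\beta+r^{2s/(2t+1)}+\gamma^{-1/2}\big).\tag{B.3}$$

Step 2 now gives the estimates of Theorem 4.5(ii).

Under the hypotheses of Theorem 4.5(iii), $\|w-\beta\|+r\|w\|_{H^1}$ is bounded by a positive power of $r$ as $r\to0$. By real interpolation, $\beta\in H^{s_0}(\Omega)$ after decreasing $s_0$, which preserves Assumption 4.4. Theorem A.1 then provides (B.3) for some $s>0$, and step 1 proves (iii).

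**Step 6: Optimality of the exponent $s/2$.** Consider (R1) with $r^2=1/\gamma$ and $\psi=0$. Let $\varphi$ be a nonzero multiple of $\sum_{k\ge1}k^{-1}2^{-ks}\cos(2^kx_1)$ with $|\varphi|\le\sigma_y/2$. This lacunary series belongs to $H^s(\Omega)$ and to no $H^\alpha(\Omega)$ with $\alpha>s$. For the load $l_\varphi$ we have $\bar v=[0,\varphi e]\in V_s$ and $\bar\lambda=0$.

Let $\tilde q\in H_0^1(\Omega)^d$ solve $\tilde q-r^2\Delta\tilde q=\bar q$. By the maximum principle, $|\tilde q|\le\sigma_y/2\le\tilde\beta_\gamma$. Hence the convex functional $M_\gamma^2+\frac{r^2}2\|\nabla\cdot\|^2$ has the derivative $\bar q-\tilde q$ at $\tilde q$. By (OC$_\gamma$), its derivative at $q_\gamma$ is the second component $g_\gamma$ of $A(\bar v-v_\gamma)$. Monotonicity of the derivative gives

$$0\le\big(g_\gamma-(\bar q-\tilde q),\ (q_\gamma-\bar q)+(\bar q-\tilde q)\big),$$

and consequently $\|\bar q-\tilde q\|\le CE(\gamma)$.

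Expand $\bar q$ in eigenfunctions of the Dirichlet Laplacian. The part belonging to eigenvalues above $r^{-2}$ has norm at most $2\|\bar q-\tilde q\|$. If $E(\gamma)=O(r^{s'})$ for some $s'\in(s,1/2)$, dyadic summation would give $\bar q\in H^\alpha(\Omega)^d$ for all $\alpha<s'$. This contradicts the choice of $\varphi$. □
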